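# Separating Spatial Dependence from Arbitrary Spatial Heterogeneity: The Minimax Rate for Randomly Scattered Sites and Distance-Band Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spatial dependence is usually separated from spatial heterogeneity by assuming that the heterogeneity is smooth or has a low-dimensional form, such as a single index. We show that neither assumption is needed when the sites are randomly scattered and are linked whenever their Euclidean distance is below a known cutoff. Consider $n$ sites in dimension $m\ge2$, with mean degree of order $D\ge C\log n$. Locations and structural terms are i.i.d. pairs. We assume a site density bounded above and below, eight moments, and a conditional variance bounded below. The autoregressive parameter can then be estimated, without instruments, at the rate $(D^{m+1}/n^{m-1})^{1/(2m)}$, which is $(D^3/n)^{1/4}$ in the plane. This holds for row-normalized and for scalar-normalized weights. For scalar-normalized weights, the rate is minimax optimal up to constants whenever $D\le n^{(m-1)/(m+1)-\epsilon}$. Under that normalization, no polynomial rate is possible if $D\ge n^{(m-1)/(m+1)}$, or if the round cutoff is replaced by a square one or by a sufficiently smooth, compactly supported decay.

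**Keywords:** spatial autoregressive model; varying coefficients; spatial heterogeneity; minimax rate; regression discontinuity

## 1. Introduction

Nearby outcomes may be similar because they influence one another, or because they share unobserved local conditions. The spatial autoregressive (SAR) model [1] describes the first mechanism through a parameter $\rho$. Coefficients that vary with location describe the second. Wang, Wang and Song [2] combined the two in a spatial single-index varying-coefficient model. Their aim was to accommodate correlation and heterogeneity together while avoiding the curse of dimensionality. To this end, they took each coefficient to be a function, with at least two derivatives, of one linear projection of the location.

The underlying question is how far heterogeneity must be restricted before $\rho$ can be learned from one cross-section. Ref. [3] discusses this as the inverse problem of spatial econometrics. It is closely related to the problem of correlated effects in [4], and it is central to the criticism of SAR models in [5].

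Existing theory proceeds by restricting the regression function. For parametric models, Ref. [6] showed that the rate for $\rho$ can slow to $\sqrt{D/n}$ when each site has about $D$ neighbors. Ref. [7] allowed a smooth nonparametric component and used instrumental variables. Ref. [8] treated smooth location-dependent coefficients by profile likelihood. More recently, Ref. [9] used gradient boosting in SAR models with spatial confounding, and Ref. [10] studied how resolution and roughness limit the estimation of regression effects. We know of no published rate for $\rho$ that holds uniformly over unrestricted heterogeneity without instruments.

In this paper, the locations are random, as in the theory of [2], but the index structure and all smoothness assumptions are removed. Our contributions are as follows.

1. We construct an estimator of $\rho$ for distance-band weights by comparing pairs just inside the cutoff with pairs just outside it. Under i.i.d. sampling, density and moment bounds, and $D\ge C\log n$, its error is of order
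$$\delta_n=\big(D^{m+1}/n^{m-1}\big)^{1/(2m)} .$$
The exponent of $n$ improves as the dimension grows.
2. For scalar-normalized weights, we prove a matching lower bound whenever $\delta_n$ is polynomially small. It already applies to testing $\rho=0$ with Gaussian errors.
3. Under the same normalization, we show that the shape of the cutoff is decisive. Square neighborhoods and smooth, compactly supported distance decay permit no polynomial rate.

Several ingredients have earlier sources. Comparison across a threshold is the idea of regression discontinuity [11], which ordinarily requires continuity assumptions. Ref. [12] compares very close pairs with slightly more distant pairs to measure neighborhood effects, and Ref. [13] uses randomness of the design to remove omitted-variable bias. Here continuity is replaced by the Fourier decay of spheres, which also underlies the exponent $1/2-1/(2m)$ in Beck's discrepancy bounds [14]. To carry this decay through the network, we use the tensor algebra of [15]. The lower bound combines a form of preferential sampling [16] with symmetric realizations of noncommutative functions, in the spirit of [17].

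Section 2 introduces the model and the estimator, and Section 3 states the results. Section 4 describes the computation, and Section 5 concludes. All proofs are in Appendix A.

## 2. Methodology

### 2.1. Model Setup

Let $U_1,\dots,U_n\in\Omega=[0,1]^m$ be the locations, and consider
$$y_i=\rho\sum_{j=1}^n w_{ij}y_j+v_i,\qquad v_i=\sum_{l=1}^q\beta_l(U_i)z_{il}+\varepsilon_i. \tag{1}$$
The model of [2] has $\beta_l(u)=g_l(u^T\alpha)$. We use only that the pairs $(U_i,v_i)$ are i.i.d. from an unknown law $P$, which may depend on $n$. Thus the coefficients, the covariate distribution and the error distribution may vary with location in any measurable way. The covariates need not be observed.

For a known cutoff $r$, put $D=nr^m$ and
$$a_{ij}=1\{i\ne j,\ |U_i-U_j|\le r\},\qquad h_i=\max\Big\{H,\sum_j a_{ij}\Big\},\qquad w_{ij}=a_{ij}/h_i. \tag{2}$$
We consider two normalizations, marked by an indicator $\chi$.

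- *Row normalization:* $H=1$ and $\chi=1$.
- *Scalar normalization* (compare [18]): $H=H_0D$ and $\chi=0$. The constant $H_0$ is large enough that, with high probability, $h_i=H$ for every $i$.

In both cases $W=(w_{ij})$ has row sums at most one, so (1) has a unique solution $Y$ for $|\rho|<1$.

### 2.2. Pairs Near the Cutoff

Let $\varphi=1$ on $[-1,0]$ and $\varphi=0$ outside $[-1,1]$. On $(0,1]$, let $\varphi$ be the polynomial of degree less than $m$ for which
$$\int_{-1}^1s^k\varphi(s)\,ds=0,\qquad k=0,\dots,m-1 .$$
For $m=2$, this polynomial is $12s-7$. Define
$$\eta=(nD)^{-1/m},\qquad K(x)=\varphi\Big(\frac{|x|/r-1}{\eta}\Big),\qquad K_{ij}=K(U_i-U_j). \tag{3}$$
A pair is called *inner* if $(1-\eta)r\le|U_i-U_j|\le r$. Inner pairs are linked and have $K_{ij}=1$. Every other pair with $K_{ij}\neq0$ is unlinked. Note that
$$\delta_n=D\eta^{(m-1)/2}=\sqrt{D/(n\eta)} . \tag{4}$$

### 2.3. The Link-Deletion Estimator

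For a pair $e=\{i,j\}$, let $W^e$ be the matrix obtained from (2) after setting $a_{ij}=a_{ji}=0$ and recomputing $h_i,h_j$. For a candidate value $t$, define
$$Y^e(t)=(I-tW^e)^{-1}(I-tW)Y,\qquad R_{ij}(t)=Y^e_j(t)-\chi\,\big(W^eY^e(t)\big)_i .$$
At $t=\rho$, the vector $Y^e(t)=(I-\rho W^e)^{-1}v$ is the outcome that would have occurred without the link $e$. After this correction, pairs on the two sides of the cutoff should look alike. We therefore set
$$T(t)=\sum_{i<j}K_{ij}R_{ij}(t)R_{ji}(t),\qquad \hat\rho\in\arg\min_{|t|\le\bar\rho}|T(t)|. \tag{5}$$
Neither the coefficient functions nor the site density is estimated.

## 3. Theoretical Properties

Fix $L\ge5$, $\bar\rho\in(0,1)$ and $H_0\ge2^{m+1}L$. We impose the following conditions.

- **(C1)** The pairs $(U_i,v_i)$ are i.i.d., and $U_i$ has a density $p$ with $1/L\le p\le L$ on $\Omega$.
- **(C2)** $(Ev_i^8)^{1/8}\le L$, and $\operatorname{Var}(v_i\mid U_i)\ge1/L$ almost surely.
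- **(C3)** $|\rho|\le\bar\rho$.
- **(C4)** $r\le1/2$ and $D\ge C_0\log n$, where $C_0=C_0(m,L)$ is sufficiently large.

Write $\mathcal P$ for the class of laws satisfying (C1) and (C2). In (C4), the order $\log n$ is the one at which a distance band first leaves no site isolated. Constants may depend on $m,L,\bar\rho,H_0$, but not on $n,r,P,\rho$.

The first theorem gives the accuracy of the estimator.

**Theorem 1.** *Let $m\ge2$ and assume (C1)–(C4). Under either normalization, there is a constant $C$ such that, for all $x>0$,*
$$\sup_{P\in\mathcal P,\ |\rho|\le\bar\rho}\Pr\big(|\hat\rho-\rho|>x\delta_n\big)\le Cx^{-2}+o(1).$$

For the converse, call $\delta>0$ *undetectable* if every test $\psi$ based on $(U_i,y_i)_{i\le n}$ satisfies
$$\sup_{P\in\mathcal P}\Pr{}_{0,P}(\psi=1)+\sup_{P\in\mathcal P}\Pr{}_{\delta,P}(\psi=0)\ge\tfrac12 ,$$
where the first subscript is the value of $\rho$. In that case every estimator has worst-case probability at least $1/4$ of erring by $\delta/2$ or more.

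**Theorem 2.** *Let $m\ge2$, and assume (C4) and scalar normalization. For every $\epsilon>0$ there is $c>0$ such that $c\min\{\delta_n,n^{-\epsilon}\}$ is undetectable for all large $n$. This remains true if $\mathcal P$ is restricted to laws with $v_i=\beta(U_i)+\varepsilon_i$, where the errors are Gaussian and independent of the locations.*

Together, the two theorems determine the minimax rate in probability.

**Corollary 1.** *Let $m\ge2$, and assume (C1)–(C4) and scalar normalization.*

*(i) If $D\le n^{(m-1)/(m+1)-\epsilon}$ for some fixed $\epsilon>0$, the minimax rate for $\rho$ is $\delta_n$, and $\hat\rho$ attains it.*

*(ii) If $D\ge n^{(m-1)/(m+1)}$, no estimator converges uniformly at any polynomial rate.*

In the plane, the critical degree is $n^{1/3}$. For polylogarithmic $D$, the rate is $n^{-1/4}$ in the plane and $n^{-1/3}$ in three dimensions, up to logarithms.

The next result shows that these rates depend on the form of the weights.

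**Theorem 3.** *Let $m\ge1$, and assume (C4) and scalar normalization. In (2), take instead $a_{ij}=\omega((U_i-U_j)/r)$ for $i\neq j$. Here $\omega:\mathbb R^m\to[0,1]$ is a fixed even function, supported in $[-1,1]^m$, whose Fourier transform satisfies*
$$|\hat\omega(\xi)|\le C\prod_{k=1}^m(1+|\xi_k|)^{-1}. \tag{6}$$
*Then, for every $\epsilon>0$, the value $n^{-\epsilon}$ is undetectable for all large $n$.*

Condition (6) holds for the indicator of a cube, including the distance band on a line. It also holds for every $C^m$ kernel and for the planar Epanechnikov and bisquare kernels. Thus a disc permits a polynomial rate, while a square does not.

**Remark 1.** Random locations are essential. Suppose that the sites form a fixed grid, as in the simulations of [2], and that $W$ is symmetric with $\|W\|\le1$. Take standard Gaussian errors, and draw the vector of site means from $N(0,2(I-\rho W)^2-I)$. For every $|\rho|\le1/4$, this gives $Y\sim N(0,2I)$. Without smoothness, a single index does not help: for generic $\alpha$, every vector of means has the form $g(U_i^T\alpha)$.

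## 4. Algorithm

Only inner pairs contribute to the dependence of $T$ on $t$. By Lemma A4, $T$ is strictly decreasing with probability tending to one. Hence (5) reduces to a one-dimensional search.

**Algorithm 1** The link-deletion estimator

1. Compute $\eta$ from (3), and list the pairs with $K_{ij}\ne0$.
2. For each listed pair that is unlinked, set $R_{ij}=y_j-\chi(WY)_i$.
3. To evaluate $T(t)$, compute $Y^e(t)=Y-t(I-tW^e)^{-1}(W-W^e)Y$ for each inner pair $e$.
4. Locate the zero of $T$ on $[-\bar\rho,\bar\rho]$ by bisection. If there is no sign change, return the endpoint with the smaller value of $|T|$.

There is also a closed-form approximation that requires no matrix inversion:
$$\tilde\rho=T(0)\Big/\sum_{\{i,j\}\ \mathrm{inner}}\Big(\frac{R_{ij}(0)^2}{h_i}+\frac{R_{ji}(0)^2}{h_j}\Big).$$
When $\delta_n\le1$, Lemmas A4 and A5 give $\tilde\rho-\rho=O_p(\delta_n+|\rho|/D)$.

## 5. Summary

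For i.i.d. sites and a round distance band, spatial dependence can be separated from heterogeneity that is restricted only by (C1) and (C2). Under scalar normalization, the optimal error is $(D^{m+1}/n^{m-1})^{1/(2m)}$ throughout the range $C_0\log n\le D\le n^{(m-1)/(m+1)-\epsilon}$.

The cutoff must be correctly specified, and Theorem 3 shows that its form is a substantive assumption. For row-normalized weights, we have proved the upper bound only. We have not determined whether slower-than-polynomial consistency is possible in Corollary 1(ii) or Theorem 3. Contamination by outliers is not treated.

## Appendix A. Proofs

Throughout, $n$ is large, and $\lesssim$ hides constants.

### Appendix A.1. Related Lemmas

Lemmas A1–A5 concern the upper bound. In them we assume (C1)–(C4), $m\ge2$ and $\delta_n\le1$. In particular, $r\to0$. Put
$$\kappa=r^m\eta^{(m+1)/2},\qquad \lambda=nD\eta\to\infty .$$

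**Lemma A1.** *We have $\|K\|_\infty\lesssim1$, $\|K\|_1\lesssim r^m\eta$ and $\|\hat K\|_\infty\lesssim\kappa$.*

**Proof of Lemma A1.** The first two bounds are immediate. For the third, rescale to $r=1$. Let $\sigma$ be surface measure on the unit sphere. We use two classical estimates ([19], Chapter VIII). The function $\hat\sigma$ and each of its derivatives are $O((1+|\xi|)^{-(m-1)/2})$. The Fourier transform of the indicator of the unit ball is $O((1+|\xi|)^{-(m+1)/2})$.

In polar coordinates,
$$\hat K(\xi)=\eta\int\varphi(s)\,(1+\eta s)^{m-1}\hat\sigma((1+\eta s)\xi)\,ds .$$
For $t$ near one, the $m$th derivative of $t^{m-1}\hat\sigma(t\xi)$ in $t$ is $O((1+|\xi|)^{(m+1)/2})$. The vanishing moments of $\varphi$ therefore give $|\hat K(\xi)|\lesssim\eta^{m+1}(1+|\xi|)^{(m+1)/2}$. This suffices for $|\xi|\le1/\eta$.

Since $\varphi$ has bounded variation, $K$ is also a signed mixture, of bounded total mass, of indicators of balls with radii in $[1/2,2]$. Hence $|\hat K(\xi)|\lesssim|\xi|^{-(m+1)/2}$. This suffices for $|\xi|>1/\eta$. $\square$

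Partition $\Omega$ into equal cubes $Q$ with side between $r/2$ and $r$. Let $Q^*$ be the set of points of $\Omega$ within distance $2r$ of $Q$. Define
$$M_Q^8=1+r^{-m}E[v^81\{U\in Q^*\}],\qquad\text{so that}\qquad\sum_Qr^mM_Q^8\lesssim1 .$$

Let $\mathcal A_Q$ be the Banach algebra of functions $\sum_kf_k(u)g_k(u')$ on $Q^*\times Q^*$, with measurable factors. Its norm is the infimum of $\sum_k\|f_k\|_\infty\|g_k\|_\infty$ over all such representations. For a polynomial $\phi=\sum\phi_{ab}v^av'^b$ with coefficients in $\mathcal A_Q$, put $\|\phi\|=\sum\|\phi_{ab}\|M_Q^{a+b}$. This norm is submultiplicative.

**Lemma A2.** *If $(U,v)$ and $(U',v')$ are independent with law $P$, and $\phi$ has degree at most four, then*
$$\big|E\big[1\{U\in Q\}K(U-U')\,\phi(U,U',v,v')\big]\big|\lesssim\kappa r^m\|\phi\| .$$

**Proof of Lemma A2.** It suffices to treat $\phi=f(u)g(u')v^av'^b$ with $|f|,|g|\le1$. Put $\mu_a(u)=E(v^a\mid U=u)$. By Plancherel's theorem, the left side is at most
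$$\|\hat K\|_\infty\,\|p\mu_a1_{Q^*}\|_2\,\|p\mu_b1_{Q^*}\|_2 .$$
For $a\le4$, the inequalities of Jensen and Hölder give $\|p\mu_a1_{Q^*}\|_2^2\le LE[v^{2a}1\{U\in Q^*\}]\lesssim r^mM_Q^{2a}$. Now apply Lemma A1. $\square$

Call a set of sites *regular* if every ball of radius $r$ centered in $\Omega$ contains between $c_0D$ and $2^{m+1}LD-4$ of them, where $c_0=c_0(m,L)$ is small. Each such ball contains, and is contained in, a cube from a fixed family of $O(r^{-m})$ cubes on a grid of mesh a small multiple of $r$. Chernoff's inequality for these cubes and (C4) give the following fact. With probability at least $1-n^{-20}$, every set obtained from the sample by removing at most four sites is regular.

For the next lemma, fix a set $\mathcal S$ of at most four sites. Call the other sites the *background*, and suppose that the background is regular. We consider networks obtained from (2) by deleting some links within $\mathcal S$, and by *isolating* some sites of $\mathcal S$, that is, deleting all their links. The $h_l$ are always recomputed.

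We allow two settings. In the first, all sites are *frozen*, and $\|\cdot\|$ is the absolute value. In the second, one pair in $\mathcal S$ is *moving*. This means that the link between its two sites is deleted, and that their locations and structural terms are treated as the variables $(u,u',v,v')$ of Lemma A2. All other sites remain frozen.

For a frozen site put $(\zeta_l,s_l)=(U_l,|v_l|)$. For a moving site, let $\zeta_l$ be the center of $Q$ and let $s_l=M_Q$. Define
$$\Gamma(u,u')=D^{-1}e^{-c|u-u'|/r},\qquad V(u)=\sum_{l\notin\mathcal S}\Gamma(u,U_l)|v_l|,\qquad Z=\sum_{l\in\mathcal S}\big(s_l+V(\zeta_l)\big).$$
For a network with weight matrix $B$, and for $e=\{i,j\}\subset\mathcal S$, put
$$\bar y=B(I-\rho B)^{-1}v,\qquad F_e(B)=(v_j+\rho\bar y_j-\chi\bar y_i)(v_i+\rho\bar y_i-\chi\bar y_j).$$
In particular, $R_{ij}(\rho)R_{ji}(\rho)=F_e(W^e)$.

**Lemma A3.** *If $c>0$ is small enough, the following hold.*

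*(i) The $(l,l')$ entry of $B(I-\rho B)^{-1}$ has norm $\lesssim\Gamma(\zeta_l,\zeta_{l'})$.*

*(ii) $\|F_e(B)\|\lesssim Z^2$.*

*Let $e,f\subset\mathcal S$ be distinct pairs, each of diameter $O(r)$, and let $\Gamma(e,f)$ denote $\Gamma$ evaluated at one point of each.*

*(iii) If $e\cap f=\emptyset$, isolating the sites of $f$ changes $F_e(B)$ by $O(Z^2\Gamma(e,f))$ in norm.*

*(iv) If all sites are frozen, deleting the link $f$ changes $F_e(B)$ by $O(Z^2/D)$. If also $e\cap f=\emptyset$, the change is $O(Z^2\Gamma(e,f)/D)$.*

**Proof of Lemma A3.** (i) Every site that is not isolated has degree of order $D$. For such a frozen site $l$, the degree is $d_l+\iota(u)+\iota'(u')$. Here $d_l$ counts frozen neighbors, and $\iota,\iota'$ are indicator functions, possibly zero. Expanding $1/h_l$ in $1,\iota,\iota',\iota\iota'$ gives
$$\big\|1/h_l-1/\max\{H,d_l\}\big\|\lesssim D^{-2}. \tag{A1}$$
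The row of a moving site depends on only one of $u,u'$, because the link between the moving sites is deleted.

Let $N$ be the matrix with entries $\|B_{ll'}\|$. These entries are $O(1/D)$, and they vanish unless $|\zeta_l-\zeta_{l'}|\le Cr$. Frozen rows sum to at most $1+C/D$, and moving rows sum to at most some constant $C_1\ge1$.

Let $x$ be the vector equal to $1$ at frozen sites and to $C_1$ at moving sites. Then $Nx\le(1+C'/D)x$. It follows that the entries of $N^k$ are $O(D^{-1}(1+C'/D)^k)$ for $k\geq1$. They vanish unless $|\zeta_l-\zeta_{l'}|\le Ckr$. Summing $\bar\rho^{\,k-1}N^k$ over $k\ge1$ proves (i).

(ii) By (i), $\|\bar y_l\|\lesssim Z$ for every $l$ within distance $O(r)$ of $\mathcal S$. This gives (ii).

(iii) Mark the modified network by a prime. The resolvent identity gives
$$\bar y-\bar y'=(I-\rho B)^{-1}\Delta,\qquad \Delta=(B-B')(v+\rho\bar y'). \tag{A2}$$
The entries of $B-B'$ have norm $O(1/D)$ in the rows and columns of $f$. By (A1), the other entries have norm $O(D^{-2})$. All entries vanish unless both indices lie within $O(r)$ of $f$.

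Hence $\|\Delta_l\|\lesssim Z$ for $l\in f$, $\|\Delta_l\|\lesssim Z/D$ for the $O(D)$ other sites near $f$, and $\Delta_l=0$ elsewhere. By (i), $\|\bar y_i-\bar y_i'\|\lesssim Z\Gamma(e,f)$ for $i\in e$. This proves (iii).

(iv) Now $\Delta$ is supported on $f$, and $|\Delta_l|\lesssim Z/D$. Apply (A2) and (i) again. $\square$

**Lemma A4.** *Let $G=\sum_{\{i,j\}\ \mathrm{inner}}\big(R_{ij}(0)^2/h_i+R_{ji}(0)^2/h_j\big)$. With probability tending to one, uniformly in $P$ and $\rho$,*
$$T'(t)=-(1+O(1/D))\,G\quad\text{for all }|t|\le\bar\rho,\qquad\text{and}\qquad G\gtrsim n\eta .$$

**Proof of Lemma A4.** Work on the regularity event, where all $h_i\asymp D$. Fix an inner pair $e=\{i,j\}$, and put $|R_e|^2=R_{ij}(0)^2+R_{ji}(0)^2$. Under either normalization, the vector $\Delta=(W-W^e)Y$ is supported on $e$, with
$$\Delta_i=R_{ij}(0)/h_i,\qquad\Delta_j=R_{ji}(0)/h_j .$$
Moreover, $Y^e(t)=Y-t(I-tW^e)^{-1}\Delta$.

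The matrix $W^e$ has entries $O(1/D)$ and row sums at most one. Therefore $W^e(I-tW^e)^{-1}$ and its derivative in $t$ have entries $O(1/D)$. Consequently,
$$R_{ij}(t)=R_{ij}(0)-tR_{ji}(0)/h_j+O(|R_e|/D^2), \tag{A3}$$
and the derivative of the remainder obeys the same bound. Differentiating $R_{ij}(t)R_{ji}(t)$ and summing over inner pairs proves the first assertion.

Let $\mathcal I$ be the set of ordered inner pairs. By (A3), $|R_e|^2\asymp R_{ij}(\rho)^2+R_{ji}(\rho)^2$. It thus remains to show that $\sum_{\mathcal I}R_{ij}(\rho)^2\gtrsim\lambda$.

Put $\xi_l=v_l-E(v_l\mid U_l)$. By Lemma A3(i),
$$R_{ij}(\rho)=\xi_j+b_{ij}+\sum_l\gamma_{ijl}\xi_l,\qquad|\gamma_{ijl}|\lesssim\Gamma(U_i,U_l),$$
where $b_{ij}$ and $\gamma_{ijl}$ depend only on the locations. We have $\Gamma\le1/D$ and $\int\Gamma(u,u')\,du'\lesssim1/n$. Conditional independence of the $\xi_l$ therefore gives $\sum_{\mathcal I}(\sum_l\gamma_{ijl}\xi_l)^2=O_p(\lambda/D)=o_p(\lambda)$.

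Let $n_j=\#\{i:(i,j)\in\mathcal I\}$ and $\Xi=\sum_jn_j^2E(\xi_j^4\mid U_j)$. Counting pairs and triples of sites gives
$$E|\mathcal I|\asymp\lambda,\qquad\operatorname{Var}|\mathcal I|+E\,\Xi\lesssim\lambda+\lambda^2/n=o(\lambda^2).$$
Given the locations, $\sum_{\mathcal I}(\xi_j+b_{ij})^2$ has mean $A\ge|\mathcal I|/L+\sum_{\mathcal I}b_{ij}^2$. Its conditional variance is at most
$$2\Xi+8\sum_jn_jE(\xi_j^2\mid U_j)\sum_{i:(i,j)\in\mathcal I}b_{ij}^2\le2\Xi+8\Xi^{1/2}A=o_p(A^2).$$
Chebyshev's inequality and the triangle inequality in $\ell_2(\mathcal I)$ complete the proof. $\square$

**Lemma A5.** *We have $E\,T(\rho)^2\lesssim\lambda$.*

**Proof of Lemma A5.** Write $F_e=F_e(W^e)$, so that $ET(\rho)^2=\sum_{e,f}E[K_eK_fF_eF_f]$. For each term, take $\mathcal S=e\cup f$.

We always have $|F_e|\lesssim\max_lv_l^2$, and $E\max_lv_l^8\lesssim n$. By the Cauchy–Schwarz inequality, irregular backgrounds contribute $o(1)$ in total. All expectations below are therefore restricted to a regular background. This event does not involve the sites of $\mathcal S$.

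On this event, $\sum_{l\notin\mathcal S}\Gamma(u,U_l)\lesssim1$. Jensen's inequality then gives $E\int V(u)^4du\lesssim1$. Also, $V$ changes by at most a constant factor over distances $O(r)$.

We use the following integration rule. The quantity $Z^4$ is bounded by a constant times a sum of terms, each involving one site of $\mathcal S$ and each having bounded mean. For a moving pair, taking the mean includes the sum $\sum_Qr^m$. In each term we integrate out the other sites first. A factor $|K|$ then contributes $O(r^m\eta)$, a factor $\Gamma$ contributes $O(1/n)$, and a restriction to distance $O(r)$ contributes $O(r^m)$.

*Equal pairs.* If $e=f$, Lemma A3(ii) bounds the term by $CE[|K_e|Z^4]\lesssim r^m\eta$.

*Pairs with one common site.* Let $e=\{1,2\}$ and $f=\{1,3\}$. Replace $F_f$ by $\tilde F_f$, its value when the link $e$ is also deleted. By Lemma A3(iv), this costs $O((r^m\eta)^2/D)$.

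Now let $e$ move, with $U_1\in Q$. The factor $K_f$ depends on only one moving site. Hence
$$\|K_fF_e\tilde F_f\|\lesssim Z^4\,1\{\operatorname{dist}(U_3,Q)\le Cr\}.$$
Applying Lemma A2 and summing over $Q$ bounds the remaining expectation by $O(\kappa r^m)$.

*Disjoint pairs.* Let $\tilde F_f$ be as above, and let $F_f^0$ be the value of $F_f$ when the sites of $e$ are isolated. We make two replacements.

- Replacing $F_f$ by $\tilde F_f$ costs $O((r^m\eta)^2/(nD))$, by Lemma A3(iv).
- Replacing $\tilde F_f$ by $F_f^0$ costs $O(\kappa r^m\eta/n)$. Indeed, when $e$ moves, Lemma A3 gives $\|F_e(\tilde F_f-F_f^0)\|\lesssim Z^4\Gamma(e,f)$, and Lemma A2 applies.

Exchanging the roles of $e$ and $f$, we replace $F_e$ by $F_e^0$ at the same cost.

Given the background, $K_eF_e^0$ and $K_fF_f^0$ are independent. By Lemmas A2 and A3(ii), each has conditional mean bounded in absolute value by
$$C\kappa\sum_Qr^m\big(M_Q+\sup_QV\big)^2 .$$
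Thus $|E[K_eK_fF_e^0F_f^0]|\lesssim\kappa^2$.

Adding the three types of terms and using (4), we obtain
$$\begin{aligned}ET(\rho)^2&\lesssim n^2r^m\eta+n^3\Big(\frac{r^{2m}\eta^2}{D}+\kappa r^m\Big)+n^4\Big(\frac{r^{2m}\eta^2}{nD}+\frac{\kappa r^m\eta}{n}+\kappa^2\Big)+o(1)\\&\lesssim\lambda\,(1+\eta+\delta_n+nD\eta^m)\lesssim\lambda .\qquad\square\end{aligned}$$

The last two lemmas concern the lower bound. The difficulty is that, under (1), the covariance of two outcomes depends on the positions of other sites, through $W^2,W^3,\dots$. Heterogeneity that is drawn independently of the locations does not reproduce these terms. We reproduce them by coupling the heterogeneity to the site density.

Let $X_+,X_-$ be noncommuting symbols. A *realization* consists of signs $\tau_1,\dots,\tau_k$, a real symmetric $k\times k$ matrix $M$, and a vector $b\in\mathbb R^k$. With $\mathbf X=\operatorname{diag}(X_{\tau_1},\dots,X_{\tau_k})$, it defines
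$$\Theta=b^T\mathbf X(I+M\mathbf X)^{-1}b=\sum_{j\ge1}(-1)^{j-1}\sum_{i_1,\dots,i_j}b_{i_1}M_{i_1i_2}\cdots M_{i_{j-1}i_j}b_{i_j}\,X_{\tau_{i_1}}\cdots X_{\tau_{i_j}} . \tag{A4}$$
When $X_\pm$ are matrices, $M$ and $b$ act blockwise.

**Lemma A6.** *For every $J\ge1$, there are $\theta>0$ and two realizations $\Theta_0,\Theta_1$ with the following property. For symmetric matrices $X_\pm$ of any size and of sufficiently small operator norm, the matrix $N=I-\theta(X_+-X_-)$ satisfies*
$$\|N(I+\Theta_0)N-(I+\Theta_1)\|\le C_J\max(\|X_+\|,\|X_-\|)^{J+1}.$$

**Proof of Lemma A6.** Let $\mathcal V$ be the finite-dimensional space of real noncommutative polynomials in $X_\pm$ that have degree at most $J$, have no constant term, and are invariant under reversal of words. Let $\mathcal C\subset\mathcal V$ consist of the truncations of (A4) at degree $J$. Taking direct sums and rescaling $b$ shows that $\mathcal C$ is a convex cone.

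We claim that $\mathcal C$ spans $\mathcal V$. It contains $X_+$ and $X_-$. For a word $X_{\tau_1}\cdots X_{\tau_k}$ with $2\le k\le J$, let $M$ be the adjacency matrix of the path $1,\dots,k$ with edge weights $t_1,\dots,t_{k-1}$. Take $b=(s,0,\dots,0,s')^T$. The truncation is a polynomial in $(s,s',t)$ with values in $\mathcal C$, so its coefficients lie in the span of $\mathcal C$. The coefficient of $ss't_1\cdots t_{k-1}$ is, up to sign, the given word plus its reversal. This proves the claim.

Consequently $\mathcal C$ has an interior point. Choose $\Theta_0$ with that truncation. As $\theta\to0$, the truncation of $N(1+\Theta_0)N-1$ tends to this point within $\mathcal V$. For small $\theta>0$, it is therefore the truncation of some realization $\Theta_1$. The terms of degree above $J$ are bounded by a geometric series. $\square$

Now let $a_{ij}=\omega((U_i-U_j)/r)$ for $i\ne j$, where $\omega$ is even, takes values in $[0,1]$, and is supported in $[-1,1]^m$. For $\delta>0$, expand in $L_2([-3/2,3/2]^m)$:
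$$\frac\delta H\,\omega(u/r)=\sum_{\nu\in\mathbb Z^m}c_\nu e^{2\pi i\nu\cdot u/3},\qquad|c_\nu|\lesssim\frac\delta n\,|\hat\omega(2\pi r\nu/3)|\lesssim\frac\delta n . \tag{A5}$$
The coefficients $c_\nu$ are real and even in $\nu$.

**Lemma A7.** *Assume (C4) and scalar normalization. For each $\gamma>0$ there is $c_1>0$ with the following property. Put $x=n^{-\gamma}$, and let $0<\delta\le x^2$. Suppose that $\mathbb Z^m$ is partitioned into symmetric sets $\Lambda_1,\Lambda_2,\Lambda_3$, with $\Lambda_1\cup\Lambda_2\subset[-n^2,n^2]^m$, such that*
$$\sum_{\Lambda_1}|c_\nu|\le x,\qquad\sum_{\Lambda_2}|c_\nu|\le c_1,\qquad x^2n^2\sum_{\Lambda_2}c_\nu^2+n^2\sum_{\Lambda_3}c_\nu^2\le c_1. \tag{A6}$$
*Then $\delta$ is undetectable for large $n$, even within the Gaussian subclass of Theorem 2.*

**Proof of Lemma A7.** For $k=1,2$, let $A_k$ be the part of the series (A5) over $\Lambda_k$. Let $A_3$ be the pointwise remainder. Split $A_k=A_k^+-A_k^-$ according to the sign of $c_\nu$. Each $A_k^\pm$ is a covariance function.

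We use the same letter for a function and for its matrix at the differences $U_i-U_j$. A superscript $\circ$ means that the diagonal is set to zero. Apply Lemma A6 with $J\ge1/\gamma$, and put
$$a=A_1(0),\qquad X_\pm=\frac{A_1^\pm}{\theta(1+a)} .$$
Then $|a|\le x$ and $I-A_1^\circ=(1+a)N$. Constants below may depend on $\gamma$, but not on $c_1$.

*Step 1: the priors.* For $s=0,1$, let $(\tau^s,M_s,b_s)$ be the realization of $\Theta_s$. Let $\Phi_s$ be a vector of centered Gaussian fields whose $j$th component has covariance function $X_{\tau_j^s}$. All components of $\Phi=(\Phi_0,\Phi_1)$ are independent. Denote the law of $\Phi$ by $\mathbb G$. With $M=M_0\oplus M_1$, put
$$g_\Phi(u)=\exp\{-\Phi(u)^TM\Phi(u)/2\},\qquad\mathcal E=\{\sup_\Omega|\Phi|\le c_2\}.$$
Choose the constant $c_2$ so small that $|\Phi^TM\Phi|\le\log2$ and $|b_s^T\Phi_s|\le1/2$ on $\mathcal E$.

Under both hypotheses, draw $\Phi$ from the law proportional to $1_{\mathcal E}(\int_\Omega g_\Phi)^n\,\mathbb G(d\Phi)$. Let the site density be $p=g_\Phi/\int_\Omega g_\Phi$, which lies in $[1/2,2]$.

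Independently, draw centered Gaussian fields $\Psi_0$ and $\Psi_1$ with covariance functions $2A_2^+$ and $2A_2^-$, respectively. Under hypothesis $s$, set $\rho=s\delta$ and
$$v_i=(1+a)^s\,b_s^T\Phi_s(U_i)+\Psi_s(U_i)+\varepsilon_i,\qquad\varepsilon_i\sim N(0,\sigma_s^2),$$
where $\sigma_0^2=1-2A_2^+(0)$ and $\sigma_1^2=(1+a)^2-2A_2^-(0)$.

Given the fields, the pairs $(U_i,v_i)$ are i.i.d. For small $c_1$, their law belongs to $\mathcal P$ whenever $\int_\Omega\Psi_s^8\le1$. By Markov's inequality, this fails with prior probability at most $105(2c_1)^4$.

*Step 2: the locations.* The locations have the same marginal law under both hypotheses. We claim that, with probability at least $0.9$,
$$h_i=H\ \text{ for all }i,\qquad\|A_1^\pm\|\le Cx,\qquad x\|(A_2^\pm)^\circ\|_F+\|A_3^\circ\|_F\le C\sqrt{c_1}. \tag{A7}$$
Condition on $\Phi$, so that the sites are i.i.d. with density at most $2$. The first assertion follows from Chernoff's inequality. The third follows from Parseval's identity, (A6) and Markov's inequality.

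For the second, write $A_1^\pm$ as the Gram matrix of the vectors
$$f_i=\big((c_\nu)_\pm^{1/2}e^{2\pi i\nu\cdot U_i/3}\big)_{\nu\in\Lambda_1}.$$
We have $|f_i|^2\le x$, and $\|\sum_iEf_if_i^*\|\lesssim n\max|c_\nu|\le C'x^2$ by (A5). The matrix Chernoff inequality ([20], Theorem 1.1) gives, for $t\ge eC'x^2$,
$$\Pr\Big(\Big\|\sum_if_if_i^*\Big\|\ge t\Big)\le|\Lambda_1|\,(eC'x^2/t)^{t/x}.$$
For $t=Cx$ with $C$ large, this tends to zero. The claim follows.

*Step 3: the conditional law.* Fix locations satisfying (A7). By the choice of prior, the conditional law of $\Phi$ is $\mathbb G_U(\cdot\mid\mathcal E)$, where
$$\mathbb G_U(d\Phi)\propto\prod_ig_\Phi(U_i)\,\mathbb G(d\Phi).$$
Under $\mathbb G$, the field $\Phi$ is linear in a finite standard Gaussian vector $\xi$. Write $(\Phi(U_i))_i=\mathbf L\xi$, so that $\|\mathbf L\mathbf L^T\|\lesssim x$ by (A7).

Under $\mathbb G_U$, the vector $\xi$ is centered Gaussian with covariance $(I+\mathbf L^TM\mathbf L)^{-1}\preceq2I$. Each component of $\Phi$ is therefore a Gaussian trigonometric polynomial with pointwise variance $O(x)$ and degree at most $n^2$ in each variable. By Bernstein's inequality for trigonometric polynomials, its supremum is at most twice its maximum on a grid of $n^{O(1)}$ points. Hence $\mathbb G_U(\mathcal E^c)=o(1)$, uniformly over (A7).

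We may thus replace the conditional law by $\mathbb G_U$, at a cost of $o(1)$ in total variation. Since
$$\mathbf L(I+\mathbf L^TM\mathbf L)^{-1}\mathbf L^T=\mathbf L\mathbf L^T(I+M\mathbf L\mathbf L^T)^{-1},$$
the vector $(b_s^T\Phi_s(U_i))_i$ then has covariance matrix $\Theta_s$. So $v$ is centered Gaussian, with covariance
$$\Sigma_0=I+\Theta_0+2(A_2^+)^\circ\qquad\text{or}\qquad\Sigma_1=(1+a)^2(I+\Theta_1)+2(A_2^-)^\circ .$$

*Step 4: comparison.* Apply the invertible map $Y\mapsto(I-\delta W)Y$. The two covariance matrices become $(I-\delta W)\Sigma_0(I-\delta W)$ and $\Sigma_1$.

Put $B=A_2^\circ+A_3^\circ$, so that $I-\delta W=(1+a)N-B$. Then
$$\begin{aligned}(I-\delta W)(I+\Theta_0)(I-\delta W)={}&(1+a)^2N(I+\Theta_0)N\\&-B(I+\Theta_0)(I-\delta W)-(I-A_1^\circ)(I+\Theta_0)B .\end{aligned}$$
The matrices $\Theta_0$, $\delta W$ and $A_1^\circ$ all have operator norm $O(x)$. By Lemma A6, the right side equals $(1+a)^2(I+\Theta_1)-2B$, up to a Frobenius error $O(\sqrt n\,x^{J+1}+x\|B\|_F)$.

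Likewise, $(I-\delta W)(A_2^+)^\circ(I-\delta W)$ equals $(A_2^+)^\circ$ up to a Frobenius error $O(\delta\|(A_2^+)^\circ\|_F)$. Finally, $(A_2^+)^\circ-B=(A_2^-)^\circ-A_3^\circ$. Combining these facts with (A7) yields
$$\|(I-\delta W)\Sigma_0(I-\delta W)-\Sigma_1\|_F\le C\sqrt{c_1}+o(1).$$

The total variation distance between $N(0,\Sigma)$ and $N(0,\Sigma')$ is at most $\frac32\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F$ ([21], Theorem 1.1). Since $\Sigma_1\succeq\sigma_1^2I$, the two mixture laws of the data are within total variation distance $0.1+C\sqrt{c_1}+o(1)$.

The sum of the two worst-case error probabilities is therefore at least $0.9-C\sqrt{c_1}-210(2c_1)^4-o(1)$. This exceeds $1/2$ when $c_1$ is small. $\square$

### Appendix A.2. Proofs of the Main Theorems

**Proof of Theorem 1.** If $\delta_n>1$, the claim follows from $|\hat\rho-\rho|\le2$. Suppose that $\delta_n\le1$. By definition, $|T(\hat\rho)|\le|T(\rho)|$. On the event of Lemma A4, it follows that
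$$n\eta\,|\hat\rho-\rho|\lesssim|T(\hat\rho)-T(\rho)|\le2|T(\rho)| .$$
By (4), $\sqrt\lambda/(n\eta)=\delta_n$. Lemma A5 and Chebyshev's inequality finish the proof. $\square$

**Proof of Theorem 2.** Let $\omega$ be the indicator of the unit ball. Put
$$\delta=c\min\{\delta_n,n^{-\epsilon}\},\qquad\gamma=\tfrac12\min\{\epsilon,1/m\},\qquad x=n^{-\gamma},$$
with $c\le1$. Then $\delta\le x^2$ and $x^2/\eta\ge1$.

By (A5), $|c_\nu|\lesssim(\delta/n)(1+r|\nu|)^{-(m+1)/2}$. For $t\ge1$, summation and (4) give
$$\sum_{r|\nu|\le t}|c_\nu|\lesssim\frac{\delta\,t^{(m-1)/2}}{D}\le c\,(t\eta)^{(m-1)/2},\qquad n^2\sum_{r|\nu|>t}c_\nu^2\lesssim\frac{\delta^2n}{Dt}\le\frac{c^2}{t\eta}.$$
Take
$$\Lambda_1=\{r|\nu|\le x^2/\eta\},\qquad\Lambda_2=\{x^2/\eta<r|\nu|\le1/\eta\},\qquad\Lambda_3=\{r|\nu|>1/\eta\}.$$
The first two sets lie in $[-n^2,n^2]^m$, since $1/(r\eta)=n^{2/m}$. The three quantities in (A6) are $O(cx^{m-1})$, $O(c)$ and $O(c^2)$. Hence (A6) holds for small $c$, and Lemma A7 applies. $\square$

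**Proof of Corollary 1.** In case (i), $\delta_n\le n^{-\epsilon/2}$. Combine Theorem 1 with Theorem 2, applied with $\epsilon/2$. In case (ii), $\delta_n\ge1$, and Theorem 2 applies with every $\epsilon>0$. $\square$

**Proof of Theorem 3.** Put $\delta=n^{-\epsilon}$ and $x=n^{-\epsilon/2}$. Let $\Lambda_1=\{r|\nu|_\infty\le n\}$ and $\Lambda_2=\emptyset$, and let $\Lambda_3$ be the complement of $\Lambda_1$. By (6) and (A5),
$$\sum_{\Lambda_1}|c_\nu|\lesssim\frac{\delta(\log n)^m}{D}=o(x),\qquad n^2\sum_{\Lambda_3}c_\nu^2\lesssim\frac{\delta^2}{D}=o(1).$$
Thus Lemma A7 applies. $\square$
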